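\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{On Bernstein's Inequality for Dependent Self-Adjoint Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the independence assumption from Minsker's effective rank version of
the matrix Bernstein inequality. The joint law of the summands is arbitrary. It
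enters the bound through one number $K$: the best constant in the scalar
inequality $\Var\sum f_i(X_i)\le K\sum\Var f_i(X_i)$, taken over all
reweightings of the law by product densities. Dependence only divides the
classical exponent by $2K-1$. There is no logarithmic loss, and the ambient
dimension does not appear. Independent summands have $K=1$, and $2K-1$ cannot be
replaced by less than $K$. We also obtain a matrix Bernstein inequality for all
fractionally log-concave distributions.

\smallskip\noindent
\textbf{Keywords:} Bernstein's inequality, random matrix, effective rank,
spectral independence, quantum entropy.
\end{abstract}

\section{Introduction}

The error of a covariance estimator, a matrix sketch or a graph sparsifier is a
sum $S=\sum_{i=1}^nX_i$ of centered random matrices, and one usually needs to
know how likely its operator norm is to be large. For independent summands, the
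Laplace transform method of R.~Ahlswede and A.~Winter \cite{AW}, refined by
R.~I.~Oliveira \cite{Oli} and J.~Tropp \cite{Tro12}, gives the familiar scalar
bounds multiplied by the dimension.

After the work of D.~Hsu, S.~M.~Kakade and T.~Zhang \cite{HKZ}, S.~Minsker
\cite[Theorem 3.1]{Min} replaced the dimension by the effective rank
$r(V)=\tr V/\|V\|$ of $V=\sum_i\E X_i^2$. For independent self-adjoint $X_i$ with
$\|X_i\|\le U$ and $\|V\|\le\sigma^2$, he proved that
\begin{equation}\label{eq:minsker}
\PP(\|S\|>t)\le 14\,r(V)\exp\Big[-\frac{t^2/2}{\sigma^2+Ut/3}\Big]
\qquad\text{if } t^2\ge\sigma^2+Ut/3 .
\end{equation}
Tropp \cite[Chapter 7]{Tro15} lowered the constant. Recently,
D.~Martinez-Taboada and A.~Ramdas \cite{MR} obtained the constant $2$ for all
$t>0$, with Bennett's exponent. These results need independent summands or, with
a different prefactor, martingale differences.

Bounds that involve the ambient dimension $d$ are known for several special kinds
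of dependence, such as mixing sequences \cite{BMY} and strongly Rayleigh sampling
\cite{KS}. T.~Kaufman, R.~Kyng and F.~Sold\`a \cite{KKS} proved a Chernoff bound,
and R.~Adamczak and I.~Kavvadias \cite{AK} a Bernstein bound, for binary
coefficients whose conditional influence matrices have absolute row sums at most
$D$. In both, the exponent is divided by a constant multiple of $D^2$. E.~Ercan
\cite{Erc} established matrix concentration for random matroid bases and other
homogeneous Lorentzian laws.

We show that for \emph{every} joint law of the summands and every $t>0$,
\begin{equation}\label{eq:intro}
\PP(\|S\|>t)\le 2\,r(V)\exp\Big[-\frac1{2K-1}\cdot\frac{t^2/2}{\sigma^2+Ut/3}\Big].
\end{equation}
The coefficient $K\in[1,n]$ is defined through variances of real-valued sums
(Definition \ref{def:K}). Independent summands have $K=1$, so \eqref{eq:intro}
contains \eqref{eq:minsker} with the constant of \cite{MR}. Positive correlations
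are allowed, the exponent tends to the classical one as $K\to1$, and the
dependence on $K$ is optimal within a factor of $2$. The proof rests on a new
inequality for the entropy of a random positive definite matrix, which we obtain
from a maximum principle.

Section \ref{sec:prelim} collects notation and standard facts. The main results
are proved in section \ref{sec:main}, and section \ref{sec:ex} estimates $K$ in
two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $\|\cdot\|$ for the operator norm, $\lambda_{\max}$ and $\lambda_{\min}$
for the extreme eigenvalues, and $\preceq$ for the semidefinite order. Scalar
functions act on self-adjoint matrices through their eigenvalues. The effective
rank of a nonzero $V\succeq0$ is $r(V)=\tr V/\|V\|$. Put
\[
\phi(x)=e^x-x-1,\qquad h(x)=(1+x)\log(1+x)-x .
\]
Given $\sigma,U>0$, Bennett's exponent and its usual lower bound are
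\begin{equation}\label{eq:B}
\mathcal B(t):=\frac{\sigma^2}{U^2}\,h\Big(\frac{Ut}{\sigma^2}\Big)
\ \ge\ \frac{t^2/2}{\sigma^2+Ut/3}.
\end{equation}

\begin{definition}\label{def:K}
Let $Z_1,\dots,Z_n$ be random elements of measurable spaces. A \emph{product
reweighting} of their joint law is a probability measure $Q$ whose density with
respect to that law is proportional to $\prod_iw_i(z_i)$, where the $w_i$ are
measurable and $0<\inf w_i\le\sup w_i<\infty$. We denote by $K(Z_1,\dots,Z_n)$
the smallest $K\ge1$ such that
\begin{equation}\label{eq:K}
\Var_Q\Big(\sum_{i=1}^nf_i(Z_i)\Big)\le K\sum_{i=1}^n\Var_Q f_i(Z_i)
\end{equation}
for all product reweightings $Q$ and all bounded measurable real functions $f_i$.
\end{definition}

The Cauchy--Schwarz inequality gives $K(Z_1,\dots,Z_n)\le n$. Independent
variables remain independent after a product reweighting, so their coefficient is
$1$. Replacing each $Z_i$ by a measurable function of $Z_i$ cannot increase the
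coefficient. For spin systems, \eqref{eq:K} is the spectral independence
condition of \cite{ALO}, imposed under all external fields as in \cite{AASV,CE}.

For positive definite matrices $A,B$, and a random positive definite matrix $W$
with finitely many values, set
\[
\eta(A)=\tr(A\log A),\qquad D(A\|B)=\tr A(\log A-\log B),\qquad
\Ent(W)=\E\,\eta(W)-\eta(\E W).
\]

\subsection{Tools from matrix analysis}

Facts \ref{f:convex}--\ref{f:lieb} are proved in \cite{Car}.

\begin{fact}[Joint convexity of relative entropy]\label{f:convex}
Random positive definite matrices $A,B$ with finitely many values satisfy
$D(\E A\|\E B)\le\E D(A\|B)$. Equivalently,
\begin{equation}\label{eq:var}
\Ent(A)\ge\E\tr(A\log B)-\tr\big(\E A\,\log\E B\big).
\end{equation}
Equality holds for $B=A$, and the choice $B=I$ gives $\Ent(A)\ge0$.
\end{fact}

\begin{fact}[Klein's inequality]\label{f:klein}
For $A,B\succ0$ we have $D(A\|B)\ge\tr A-\tr B$. Consequently, if $P\succ0$,
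$\tr P=1$ and $M$ is self-adjoint, then $\tr(PM)-\eta(P)\le\log\tr e^M$.
\end{fact}

\begin{fact}\label{f:lieb}
Let $M,N$ be self-adjoint. If $M\preceq N$, then $\tr e^M\le\tr e^N$. We always
have $\tr e^{M+N}\le\tr(e^Me^N)$ (Golden--Thompson). The map
$P\mapsto\tr\exp(M+\log P)$ is concave on positive definite matrices (Lieb).
\end{fact}

\begin{fact}\label{f:taylor}
For $P\succ0$, the formula
\[
\ip AB_P=\int_0^\infty\tr\big[A(P+uI)^{-1}B(P+uI)^{-1}\big]\,du
\]
defines an inner product on the real space of self-adjoint matrices, and
$\ip PB_P=\tr B$. As $s\to0$,
\begin{align*}
\tr A\log(P+sB)&=\tr A\log P+s\ip AB_P+O(s^2),\\
\eta(P+sB)&=\eta(P)+s\tr B(\log P+I)+\tfrac{s^2}2\ip BB_P+O(s^3).
\end{align*}
\end{fact}
\begin{proof}
The first two claims are seen in an eigenbasis of $P$. The first expansion comes
from differentiating $\log P=\int_0^\infty[(1+u)^{-1}I-(P+uI)^{-1}]\,du$. The
second follows from the first, because
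$\frac d{ds}\eta(P+sB)=\tr B(\log(P+sB)+I)$.
\end{proof}

\begin{fact}[{\cite{Tro12}, \cite[Lemma 3.1]{Min}}]\label{f:mgf}
If $X$ is self-adjoint, $\E X=0$ and $\|X\|\le U$ almost surely, then
$\log\E e^{\theta X}\preceq U^{-2}\phi(\theta U)\,\E X^2$ for all $\theta>0$.
\end{fact}

\section{Main results}\label{sec:main}

We start with self-adjoint matrices. Rectangular matrices and the expected norm
are treated in the corollaries.

\begin{theorem}\label{th:main}
Let $X_1,\dots,X_n\in\mathbb C^{d\times d}$ be self-adjoint random matrices with
an arbitrary joint law, such that $\E X_i=0$ and $\|X_i\|\le U$ almost surely.
Let $S=\sum_iX_i$, $V=\sum_i\E X_i^2\ne0$, $\sigma^2\ge\|V\|$ and
$K\ge K(X_1,\dots,X_n)$. Then, for all $t>0$,
\begin{equation}\label{eq:main}
\PP(\|S\|>t)\le2\,r(V)\exp\Big[-\frac{\mathcal B(t)}{2K-1}\Big].
\end{equation}
If $\mathcal B(t)\ge\frac43(2K-1)$, then also
\begin{equation}\label{eq:one}
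\PP(\lambda_{\max}(S)>t)\le r(V)\exp\Big[-\frac{\mathcal B(t)}{2K-1}\Big].
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:intro} follows from \eqref{eq:main} and \eqref{eq:B}. For
independent summands, \eqref{eq:main} is the bound on $\|S\|$ in
\cite[Corollary 5.3]{MR}, and \eqref{eq:one} removes the factor $e/(e-1)$ from the
one-sided bound given there. The main new content is the case $K>1$.
\end{remark}

\begin{remark}\label{rem:sharp}
For an integer $K$, the number $2K-1$ cannot be replaced by any $\kappa<K$, even
if $d=1$ and the prefactor is enlarged. Take $m$ independent random signs and
repeat each of them $K$ times. The $m$ groups stay independent under product
reweightings, so \eqref{eq:K} holds by the Cauchy--Schwarz inequality. Here $U=1$,
$\sigma^2=Km$, and $S/\sigma$ converges in law to $N(0,K)$ as $m\to\infty$, while
$\mathcal B(u\sigma)\to u^2/2$. Letting $u\to\infty$ forces $\kappa\ge K$. We do
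not know the best constant between $K$ and $2K-1$.
\end{remark}

The proof uses two lemmas. For scalar $W$, the passage from variance bounds under
external fields to entropy bounds is due to N.~Anari, V.~Jain, F.~Koehler,
H.~T.~Pham and T.-D.~Vuong \cite{AJKPV}. In that case the extremal $W$ is itself a
product density, so the hypothesis applies to it directly. This is no longer true
for matrices. We therefore keep $W$ fixed and optimize over the underlying law,
perturbing it linearly in the spirit of the localization schemes of Y.~Chen and
R.~Eldan \cite{CE}.

\begin{lemma}\label{l:ent}
Let $Z_1,\dots,Z_n$ take finitely many values, let $K\ge K(Z_1,\dots,Z_n)$, and
let $W=W(Z_1,\dots,Z_n)$ be a positive definite matrix. Then
\[
\sum_{i=1}^n\Ent\big(\E[W\mid Z_i]\big)\le(2K-1)\Ent(W).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an extremal law.}
View the $Z_i$ as the coordinates on a finite product set $\Omega$, and $W$ as a
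fixed positive definite function on all of $\Omega$. Let $\mathcal K$ be the set
of probability measures on $\Omega$ under which the coefficient of
$Z_1,\dots,Z_n$ is at most $K$. For fixed $w_i$ and $f_i$, both sides of
\eqref{eq:K} depend continuously on the law being reweighted, so $\mathcal K$ is
compact. By definition, it is invariant under product reweightings.

Fix $\kappa>2K-1$, and for $\nu\in\mathcal K$ put
\[
\Psi(\nu)=\sum_{i=1}^n\Ent_\nu\big(\E_\nu[W\mid Z_i]\big)-\kappa\Ent_\nu(W).
\]
This function is continuous. Indeed, all conditional expectations lie in the
convex hull of $W(\Omega)$, on which $\eta$ is continuous and bounded, so the term
$\nu(Z_i=z)\,\eta(\E_\nu[W\mid Z_i=z])$ tends to $0$ when $\nu(Z_i=z)$ does. Let
$\nu$ maximize $\Psi$ on $\mathcal K$. It suffices to prove $\Psi(\nu)\le0$, since
we can then let $\kappa\downarrow2K-1$.

From now on $\E=\E_\nu$, and random variables are considered on the support of
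$\nu$. Write
\[
P=\E W,\qquad Y_i=\E[W\mid Z_i],\qquad\delta_i=Y_i-P .
\]
Let $\ip\cdot\cdot=\ip\cdot\cdot_P$, and let $|\cdot|$ be the corresponding norm.

\emph{Step 2: reweighting one coordinate.}
Fix $j$ and a real function $g=g(Z_j)$ with $\E g=0$. For small $|s|$, the measure
$\nu_s=(1+sg)\nu$ is a product reweighting of $\nu$, and hence lies in
$\mathcal K$. Denote its expectation and entropy by $\E_s$ and $\Ent_s$, and set
$b_i=\E[gY_i]=\E[g\delta_i]$. Since $g$ depends only on $Z_j$, we have
$\E[gW]=b_j$. Thus
\[
\E_sW=P+sb_j,\qquad\E_sY_i=P+sb_i ,
\]
where $Y_i$ is still the conditional expectation under $\nu$.

Below, $\ell(s)$ stands for an affine function of $s$ that may change from line to
line. As $\E_s\eta(W)$ is affine in $s$, fact \ref{f:taylor} gives
\begin{equation}\label{eq:e1}
\Ent_s(W)=\ell(s)-\tfrac{s^2}2|b_j|^2+O(s^3).
\end{equation}
Apply \eqref{eq:var} under $\nu_s$, with $A=\E_s[W\mid Z_i]$ and $B=Y_i$. Because
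$Y_i$ is a function of $Z_i$, the result is
\begin{equation}\label{eq:e2}
\Ent_s\big(\E_s[W\mid Z_i]\big)\ge
\E_s\tr(W\log Y_i)-\tr\big[(P+sb_j)\log(P+sb_i)\big],
\end{equation}
with equality at $s=0$. The first term on the right is affine in $s$. For the
second, fact \ref{f:taylor} gives
\begin{align}
\tr\big[(P+sb_j)\log(P+sb_i)\big]
&=\eta(P+sb_i)+s\tr\big[(b_j-b_i)\log(P+sb_i)\big]\nonumber\\
&=\ell(s)+s^2\big(\ip{b_j}{b_i}-\tfrac12|b_i|^2\big)+O(s^3).\label{eq:e3}
\end{align}
Combining \eqref{eq:e1}--\eqref{eq:e3}, we find a number $c$ such that
\[
\Psi(\nu_s)\ge\Psi(\nu)+cs+s^2\Big(\frac\kappa2|b_j|^2+\frac12\sum_{i}|b_i|^2
-\sum_{i}\ip{b_j}{b_i}\Big)+O(s^3).
\]
By maximality, $\Psi(\nu_s)+\Psi(\nu_{-s})\le2\Psi(\nu)$, so the coefficient of
$s^2$ is nonpositive. Keeping only the term $i=j$ of $\sum_i|b_i|^2$, we obtain
\begin{equation}\label{eq:e4}
\frac{\kappa+1}2\,\big|\E[g\delta_j]\big|^2
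\le\sum_{i=1}^n\big\langle\E[g\delta_j],\E[g\delta_i]\big\rangle .
\end{equation}

\emph{Step 3: summation.}
Let $g$ run over an orthonormal basis of the space of centered functions of $Z_j$
in $L^2(\nu)$. Since $\delta_j$ is a centered function of $Z_j$, we have
$\delta_j=\sum_gg\,\E[g\delta_j]$. Therefore
$\sum_g\langle\E[g\delta_j],\E[g\delta_i]\rangle=\E\ip{\delta_j}{\delta_i}$ for
every $i$. Summing \eqref{eq:e4} over $g$ and then over $j$ yields
\[
\frac{\kappa+1}2\sum_{j=1}^n\E|\delta_j|^2
\le\E\Big|\sum_{i=1}^n\delta_i\Big|^2\le K\sum_{i=1}^n\E|\delta_i|^2 .
\]
The last inequality is \eqref{eq:K} with $Q=\nu$, applied to each coordinate of the
$\delta_i$ in an orthonormal basis for $\ip\cdot\cdot$. But $(\kappa+1)/2>K$, so
every $\delta_i$ vanishes. Then $\Ent_\nu(Y_i)=0$ for all $i$, and
$\Psi(\nu)=-\kappa\Ent_\nu(W)\le0$.
\end{proof}

For $K=1$, the next lemma is Tropp's subadditivity of matrix cumulant generating
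functions \cite{Tro12}. We deduce it from Lemma \ref{l:ent} by the standard duality
between entropy inequalities and inequalities of Brascamp--Lieb type
\cite{CC,BSW}.

\begin{lemma}\label{l:mgf}
Let $X_1,\dots,X_n$ be bounded self-adjoint random matrices, let
$K\ge K(X_1,\dots,X_n)$ and $\kappa=2K-1$. For every fixed self-adjoint $H$,
\[
\E\tr\exp\Big(H+\sum_{i=1}^nX_i\Big)\le
\tr\exp\Big(H+\frac1\kappa\sum_{i=1}^n\log\E e^{\kappa X_i}\Big).
\]
\end{lemma}

\begin{proof}
Each $X_i$ is a uniform limit of finitely valued self-adjoint functions of $X_i$.
Passing to such functions does not increase the coefficient, and both sides are
continuous under uniform limits. So we may assume that the $X_i$ take finitely
many values.

Put $F=H+\sum_iX_i$, $m=\E\tr e^F$, $W=e^F/m$, $P=\E W$ and $Y_i=\E[W\mid X_i]$.
Then $\tr P=1$ and $F-\log W=(\log m)I$, whence
\begin{equation}\label{eq:dual}
\log m=\E\tr W(F-\log W)=\tr(PH)-\eta(P)+\sum_{i}\E\tr(WX_i)-\Ent(W).
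\end{equation}
Lemma \ref{l:ent}, followed by \eqref{eq:var} with $A=Y_i$ and $B=e^{\kappa X_i}$,
gives
\[
\Ent(W)\ge\frac1\kappa\sum_i\Ent(Y_i)
\ge\sum_i\Big(\E\tr(WX_i)-\frac1\kappa\tr\big(P\log\E e^{\kappa X_i}\big)\Big).
\]
Thus $\log m\le\tr(PM)-\eta(P)$ with $M=H+\kappa^{-1}\sum_i\log\E e^{\kappa X_i}$.
Fact \ref{f:klein} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\kappa=2K-1$. We prove both bounds with $r(V)$ replaced by any number
\begin{equation}\label{eq:r}
r\ge\max(1,\tr V/\sigma^2);
\end{equation}
the effective rank is one such number. For $\theta>0$ put
$a=a(\theta)=\sigma^2\phi(\kappa\theta U)/(\kappa U^2)$. Lemma \ref{l:mgf} for the
matrices $\pm\theta X_i$, together with facts \ref{f:mgf} and \ref{f:lieb}, gives
\begin{equation}\label{eq:tr}
\E\tr\big(e^{\pm\theta S}-I\big)\le\tr\big(e^{aV/\sigma^2}-I\big)\le r(e^a-1).
\end{equation}
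The last step uses $e^{a\lambda}-1\le\lambda(e^a-1)$ for $\lambda\in[0,1]$.

Following \cite{MR}, we use the nonnegative function $\cosh x-1$. By \eqref{eq:tr},
\begin{equation}\label{eq:cosh}
\E e^{\theta\|S\|}\le2+2\,\E\tr\big(\cosh(\theta S)-I\big)\le2+2r(e^a-1)\le2re^a .
\end{equation}
Choose $\theta=(\kappa U)^{-1}\log(1+Ut/\sigma^2)$ and put $b=\theta t$. Then
$x:=b-a$ equals $\mathcal B(t)/\kappa$, and Markov's inequality gives
\eqref{eq:main}.

For \eqref{eq:one} we use the function $\phi$, as in \cite{Min}. It is nonnegative
on $\mathbb R$ and increasing on $[0,\infty)$. Since $\E S=0$, \eqref{eq:tr} implies
\[
\PP(\lambda_{\max}(S)>t)\le\frac{\E\tr\phi(\theta S)}{\phi(b)}
\le r\,\frac{e^a-1}{e^b-1-b}.
\]
The right side is at most $re^{-x}$ when $1+b\le e^x$. Comparing power series gives
$\phi(y)\le y(e^y-1)/2$ for $y\ge0$. With $y=\kappa\theta U$ this reads $a\le b/2$,
that is, $b\le2x$. Finally, $1+2x\le e^x$ for $x\ge4/3$.
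\end{proof}

\begin{corollary}\label{cor:rect}
Let $X_1,\dots,X_n\in\mathbb C^{d_1\times d_2}$ be centered random matrices with
$\|X_i\|\le U$ almost surely, and let $K\ge K(X_1,\dots,X_n)$. Suppose that
$V_1=\sum_i\E X_iX_i^*$ and $V_2=\sum_i\E X_i^*X_i$ are nonzero and have norm at
most $\sigma^2$. Then, for all $t>0$,
\[
\PP\Big(\Big\|\sum_{i=1}^nX_i\Big\|>t\Big)\le
2\min\big(r(V_1),r(V_2)\big)\exp\Big[-\frac{\mathcal B(t)}{2K-1}\Big].
\]
For random vectors ($d_2=1$) the prefactor is $2$.
\end{corollary}

\begin{proof}
Let $S$ be the sum of the dilations
$\left(\begin{smallmatrix}0&X_i\\X_i^*&0\end{smallmatrix}\right)$. Then
$\|S\|=\|\sum_iX_i\|$ and $V=V_1\oplus V_2$. Since $\tr V_1=\tr V_2$, we have
$r:=r(V)=2\min(r(V_1),r(V_2))\ge2$. The spectrum of $S$ is symmetric about $0$, so
\eqref{eq:cosh} improves to
\[
\E e^{\theta\|S\|}\le2+\E\tr\big(\cosh(\theta S)-I\big)\le2+r(e^a-1)\le re^a .
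\]
Now choose $\theta$ as before.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, with $L=\log(2r(V))$,
\[
\E\|S\|\le\sigma\sqrt{2(2K-1)L}+\tfrac13(2K-1)UL .
\]
\end{corollary}

\begin{proof}
Let $\kappa=2K-1$, $u>0$ and $\theta=1/(u+\kappa U/3)$. The bound
$\phi(y)\le\frac{y^2/2}{1-y/3}$, valid for $0\le y<3$, gives
$a/\theta\le\kappa\sigma^2/(2u)$. By \eqref{eq:cosh} and Jensen's inequality,
$\E\|S\|\le Lu+\kappa UL/3+\kappa\sigma^2/(2u)$. Minimize over $u$.
\end{proof}

\subsection{Concentration inequality for fractionally log-concave sampling}

In sampling problems the summands are fixed matrices, selected by a random vector
$\xi\in\{0,1\}^n$. Following \cite{AASV}, call $\xi$ \emph{$\alpha$-fractionally
log-concave}, where $0<\alpha\le1$, if $z\mapsto\log\E\prod_iz_i^{\alpha\xi_i}$ is
concave on $(0,\infty)^n$. We do not require $\sum_i\xi_i$ to be constant.
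Differentiating twice in the direction $(z_if_i)_{i\le n}$ shows that this property
is equivalent to
\begin{equation}\label{eq:flc}
\Var_Q\Big(\sum_if_i\xi_i\Big)\le\frac1\alpha\sum_if_i^2\,\E_Q\xi_i
\end{equation}
for all $f\in\mathbb R^n$ and all product reweightings $Q$. This is weaker than
\eqref{eq:K} with $K=1/\alpha$, because the right side has second moments in place
of variances. The maximum principle still applies.

\begin{theorem}\label{th:flc}
Let $\xi$ be $\alpha$-fractionally log-concave and $p_i=\E\xi_i$. Let
$A_1,\dots,A_n$ be fixed self-adjoint matrices with $\|A_i\|\le U$, and suppose that
$V=\sum_ip_iA_i^2\neq0$ and $\sigma^2\ge\|V\|$. Then, for all $t>0$,
\[
\PP\Big(\Big\|\sum_{i=1}^n(\xi_i-p_i)A_i\Big\|>t\Big)
\le2\,r(V)\exp\Big[-\frac\alpha2\,\mathcal B(t)\Big].
\]
\end{theorem}

\begin{remark}
Homogeneous laws with $\alpha=1$ belong to the setting of \cite{Erc}, and we claim no
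better exponent for them. The point of the theorem is the range $\alpha<1$. It includes
nonsymmetric determinantal point processes and the monomer distributions of
monomer--dimer systems, in both cases with an absolute constant $\alpha$ \cite{AASV}.
\end{remark}

Write $\widetilde D(R\|P)=D(R\|P)-\tr R+\tr P$. For $R,P\succ0$ and self-adjoint $M$,
Klein's inequality for the pair $R$, $\exp(M+\log P)$ says that
\begin{equation}\label{eq:klein}
\widetilde D(R\|P)\ge\tr(RM)-\big(\tr\exp(M+\log P)-\tr P\big),
\end{equation}
with equality for $M=\log R-\log P$. The following lemma, proved in appendix
\ref{app}, takes the place of Lemma \ref{l:ent}.

\begin{lemma}\label{l:flc}
Let $\xi$ be as in Theorem \ref{th:flc} and let $W=W(\xi)$ be positive definite. Then
\[
\sum_{i:\,p_i>0}p_i\,\widetilde D\big(\E[W\mid\xi_i=1]\,\big\|\,\E W\big)
\le\frac2\alpha\Ent(W).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:flc}]
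Discard the indices with $p_i=0$. Let $\kappa=2/\alpha$, $\theta\in\mathbb R$ and
$S=\sum_i(\xi_i-p_i)A_i$. Use identity \eqref{eq:dual} with $X_i=\theta\xi_iA_i$ and
$H=-\theta\sum_ip_iA_i$, so that $m=\E\tr e^{\theta S}$. With $R_i=\E[W\mid\xi_i=1]$,
Lemma \ref{l:flc} gives
\[
\log m\le\tr(PH)-\eta(P)+\frac1\kappa\sum_ip_i
\Big(\kappa\theta\tr(R_iA_i)-\widetilde D(R_i\|P)\Big).
\]
By \eqref{eq:klein} with $M=\kappa\theta A_i$ and the Golden--Thompson inequality, the
expression in the large parentheses is at most $\tr P(e^{\kappa\theta A_i}-I)$. Fact
\ref{f:klein} then yields
\[
\E\tr e^{\theta S}\le\tr\exp\Big(\frac1\kappa\sum_ip_i\,\phi(\kappa\theta A_i)\Big).
\]
Since $\phi(y)/y^2$ is increasing on $\mathbb R$, we have
$\phi(\kappa\theta A_i)\preceq U^{-2}\phi(\kappa|\theta|U)A_i^2$. Hence \eqref{eq:tr}
holds with the present $\kappa$ and $V$, and \eqref{eq:cosh} finishes the proof as
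before.
\end{proof}

\subsection{Extension to self-adjoint operators}

Theorem \ref{th:main} remains true for random self-adjoint Hilbert--Schmidt operators
on a separable Hilbert space, provided that $\tr V<\infty$. As in \cite{Min}, we
compress to finite dimensions. Let $\Pi_k$ be orthogonal projections of finite rank
that increase strongly to the identity. The operators $\Pi_kX_i\Pi_k$ are centered and
bounded by $U$. They are functions of the $X_i$, so their coefficient is at most $K$.
Moreover,
\[
V_k:=\sum_i\E(\Pi_kX_i\Pi_k)^2\preceq\Pi_kV\Pi_k .
\]
Thus $\|V_k\|\le\sigma^2$, and $r=r(V)$ satisfies \eqref{eq:r} for every $V_k$. The right
sides of \eqref{eq:main} and \eqref{eq:one} therefore bound the corresponding
probabilities for $\Pi_kS\Pi_k$. As $k\to\infty$, the events $\{\|\Pi_kS\Pi_k\|>t\}$
increase to $\{\|S\|>t\}$, and likewise for $\lambda_{\max}$. This proves the claim.
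The same argument applies to Theorem \ref{th:flc}.

\section{Examples: spin systems and Markov chains}\label{sec:ex}

We first consider an Ising model, whose interactions may have either sign.

\begin{corollary}
Let $\varepsilon\in\{-1,1\}^n$ have law proportional to
$\exp(\frac12x^TJx+v^Tx)$, where $v\in\mathbb R^n$ is arbitrary and $J$ is real
symmetric with $\omega:=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Let $A_i$ be fixed
self-adjoint matrices with $\|A_i\|\le U/2$, let
$V=\sum_i\Var(\varepsilon_i)A_i^2\ne0$, and let $\sigma^2\ge\|V\|$. Then, for all $t>0$,
\[
\PP\Big(\Big\|\sum_{i=1}^n(\varepsilon_i-\E\varepsilon_i)A_i\Big\|>t\Big)\le
2\,r(V)\exp\Big[-\frac{1-\omega}{1+\omega}\cdot\frac{t^2/2}{\sigma^2+Ut/3}\Big].
\]
\end{corollary}

\begin{remark}
In the Sherrington--Kirkpatrick model, the entries of $J$ above the diagonal are
independent $N(0,\beta^2/n)$ variables, and $\omega\to4\beta$ in probability. So for
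$\beta<1/4$ the corollary applies to most realizations of $J$. The absolute row sums of
$J$ are then of order $\beta\sqrt n$, far outside the range of Dobrushin's condition.
\end{remark}

\begin{proof}
Adding a multiple of $I$ to $J$ does not change the law, so assume that
$0\preceq J\preceq\omega I$. R.~Eldan, F.~Koehler and O.~Zeitouni \cite{EKZ} proved
that in this case, for every $v$ and every real function $F$,
\[
(1-\omega)\Var F(\varepsilon)\le
\sum_i\E\Var\big(F(\varepsilon)\mid\varepsilon_j,\ j\ne i\big).
\]
For $F=\sum_if_i(\varepsilon_i)$, the $i$-th term on the right is at most
$\Var f_i(\varepsilon_i)$. A product reweighting changes only $v$. Hence \eqref{eq:K}
holds with $K=1/(1-\omega)$, and Theorem \ref{th:main} applies.
\end{proof}

The second example has general state spaces and needs no stationarity.

\begin{corollary}
Suppose that $(Z_1,\dots,Z_n)$ has density proportional to
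$\prod_{i<n}k_i(z_i,z_{i+1})$ with respect to a product of probability measures, where
$0<\gamma\le k_i\le1$. Then Theorem \ref{th:main} applies to summands of the form
$X_i=A_i(Z_i)$, with $K=2/\gamma-1$.
\end{corollary}

\begin{proof}
Product reweightings preserve this class of laws, so it is enough to check \eqref{eq:K}
for the law itself. Given $Z_i=z$, the law of $Z_{i+1}$ is proportional to
$k_i(z,z')\pi_i(dz')$ for a probability measure $\pi_i$ that does not depend on $z$.
This law dominates $\gamma\pi_i$. Hence the operator $Tf=\E[f(Z_{i+1})\mid Z_i]$
contracts oscillations by the factor $1-\gamma$. By symmetry, so does its adjoint $T^*$.

It follows that $\|(T^*T)^mf\|_{L^2}=O((1-\gamma)^{2m})$ for every bounded centered $f$.
By the spectral theorem and density, $T$ has norm at most $1-\gamma$ on centered
functions in $L^2$. The Markov property now bounds the correlation of $f_i(Z_i)$ and
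$f_j(Z_j)$ by $(1-\gamma)^{|i-j|}$. Thus \eqref{eq:K} holds with
$K=1+2\sum_{m\ge1}(1-\gamma)^m=2/\gamma-1$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{l:flc}}\label{app}

Regard $W$ as a fixed positive definite function on $\{0,1\}^n$, and fix
$\kappa>2/\alpha$. The laws that satisfy \eqref{eq:flc} form a compact set that is
invariant under product reweightings. For such a law $\nu$, let
\[
\Psi(\nu)=\sum_{i:\,p_i>0}p_i\,\widetilde D(R_i\|P)-\kappa\Ent_\nu(W),
\]
where $p_i=\E_\nu\xi_i$, $R_i=\E_\nu[W\mid\xi_i=1]$ and $P=\E_\nu W$. As in the proof of
Lemma \ref{l:ent}, the function $\Psi$ is continuous, and it is enough to show that
$\Psi(\nu)\le0$ at a maximizer $\nu$. Indices with $p_i=0$ keep this property under
reweighting, so we omit them. Put $\delta_i=R_i-P$ and $C_{ij}=\Cov_\nu(\xi_i,\xi_j)$,
and use the inner product $\ip\cdot\cdot=\ip\cdot\cdot_P$ with its norm $|\cdot|$.

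Fix $j$ and let $\nu_s=(1+s(\xi_j-p_j))\nu$ for small $|s|$. Then
\[
\E_s\xi_i=p_i+sC_{ij},\qquad\E_sW=P+sp_j\delta_j .
\]
Set $M_i=\log R_i-\log P$ and $\Lambda_i(N)=\tr\exp(M_i+\log N)-\tr N$. The function
$\Lambda_i$ is concave by Lieb's theorem. By fact \ref{f:taylor}, its derivative at $P$
in a direction $B$ is $\ip{R_i}B-\tr B=\ip{\delta_i}B$. Therefore
\[
\Lambda_i(\E_sW)\le\Lambda_i(P)+sp_j\ip{\delta_i}{\delta_j}.
\]
Apply \eqref{eq:klein} with $M=M_i$ to the matrices $\E_s[W\mid\xi_i=1]$ and $\E_sW$.
It shows that the $i$-th term of the sum in $\Psi(\nu_s)$ is at least
\[
\E_s\big[\xi_i\tr(WM_i)\big]
-(p_i+sC_{ij})\big(\Lambda_i(P)+sp_j\ip{\delta_i}{\delta_j}\big),
\]
with equality at $s=0$. The first term here is affine in $s$. Also, by fact
\ref{f:taylor}, $\Ent_s(W)$ is an affine function of $s$ minus
$\frac{s^2}2p_j^2|\delta_j|^2+O(s^3)$. Hence, for some number $c$,
\[
\Psi(\nu_s)\ge\Psi(\nu)+cs+s^2p_j\Big(\frac\kappa2\,p_j|\delta_j|^2
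-\sum_iC_{ij}\ip{\delta_i}{\delta_j}\Big)+O(s^3).
\]
By maximality, the expression in the large parentheses is nonpositive. Summing over $j$,
and applying \eqref{eq:flc} to each coordinate of the $\delta_i$ in an orthonormal basis,
we get
\[
\frac\kappa2\sum_jp_j|\delta_j|^2\le\sum_{i,j}C_{ij}\ip{\delta_i}{\delta_j}
\le\frac1\alpha\sum_ip_i|\delta_i|^2 .
\]
Since $\kappa/2>1/\alpha$, all the $\delta_i$ vanish. Thus
$\Psi(\nu)=-\kappa\Ent_\nu(W)\le0$, and letting $\kappa\downarrow2/\alpha$ proves the
lemma. \qed

\end{document}
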